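# Minimax Rates for Adaptive Federated Optimization with Local Gossip, Client Sampling and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid federated learning, $N$ clients form clusters and talk to their neighbors during $\tau$ local steps, while only $M$ of them report to the server in each round. Wang, Fang and Chen proved that their adaptive method HA-Fed converges at rate $\mathcal O(1/\sqrt{T\tau M})$ in this setting, assuming bounded gradients, bounded heterogeneity and dense clusters. We give a method with the same per-round budget that needs none of these assumptions and tolerates noise with only a finite $p$-th moment, $1<p\le2$. Let $S=(\sigma/\varepsilon)^{p/(p-1)}$, and let $\zeta\in[0,\infty]$ be the dissimilarity within clusters. On any connected clusters, after a warm-up, the method finds an $\varepsilon$-stationary point in

$$\mathcal O\left(\frac{L\Delta}{\varepsilon^2}\left[1+\frac{S}{N\tau}+\Big(\frac{S}{M\tau^2}\Big)^{1/3}+\min\Big\{\Big(\frac{N}{M^3\tau}\Big)^{1/4},\frac{\zeta}{M\varepsilon}\Big\}\right]\right)$$

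rounds. We prove that on rings every randomized algorithm needs every term. We also determine the minimax round complexity for all clusters with doubling neighborhood growth, for every $p$ and $\zeta$. The bounds match up to constants, apart from one logarithm in the additive warm-up.

## 1 Introduction

Federated learning [2] trains a shared model on data that remain with the clients. Server communication is expensive, so clients take several local steps per round and only a sample of them report back. Adaptive server updates such as FedAdam and FedAMSGrad [3, 4] are widely used, partly because gradient noise in large models is heavy-tailed [11]. With heterogeneous data and client sampling, however, their guarantees deteriorate as the number of local steps grows.

Wang, Fang and Chen [1] named this the *dilemma of local steps*. Their method, HA-Fed, splits the clients into $K$ clusters of size $n$, runs gossip inside each cluster, and samples $m$ clients per cluster, so that $N=Kn$ and $M=Km$. Their main result (Theorem 5.8 and Corollary 5.11 of [1]) is

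$$\min_{t\le T}\mathbb E\|\nabla f(\mathbf x_t)\|^2=\mathcal O\big(1/\sqrt{T\tau M}\big)\quad\text{if}\quad \rho_{\max}\le\frac1{2\sqrt{n-m}},\quad K<n,\quad T>\tau M. \tag{1.1}$$

Here $\rho_{\max}=\max_k\|W_k-\frac1n\mathbf 1\mathbf 1^\top\|_2$ for the gossip matrices $W_k$. When $m\le n/2$, this condition forces each client's neighborhood to contain two thirds of its cluster. The theorem also assumes bounded heterogeneity and bounded stochastic gradients, and the latter excludes heavy tails. We therefore ask:

*How many rounds are necessary and sufficient when the clusters are sparse, the data are heterogeneous and the noise is heavy-tailed?*

In a sparse cluster, recent gradients reach the server from only a few clients, while older gradients reach it from all of them. Our multiscale method, MHA-Fed, combines gradients of all ages in a telescoping sum and passes the normalized result to AMSGrad. The paper makes three contributions.

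1. We prove a convergence bound for MHA-Fed on arbitrary graphs, with heavy-tailed noise and arbitrary heterogeneity. Like HA-Fed, the method uses one stochastic gradient per client and at most one vector per link in each local step, and at most one uploaded vector per sampled client.

2. For finite variance, the leading term improves from $1/\sqrt{T\tau M}$ in (1.1) to $1/\sqrt{T\tau N}$ on every connected topology. The remaining terms contain no spectral gap, and they improve polynomially on those of gradient tracking [10].

3. We prove matching lower bounds for all randomized algorithms, even with messages of unlimited size. They give the joint dependence on the tail index, the dissimilarity, the sampling rate, the number of local steps and the topology.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Squares, roots, maxima and quotients of vectors act coordinatewise. We write $\mu=(p-1)/p$. Unnumbered constants $c,C>0$ may change from line to line.

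## 2 Related Work

**Federated learning with client-to-client links:** Hybrid local SGD [6], HA-Fed [1], its extension with client re-sampling [7], and the analysis of Rodio et al. [8] all assume bounded heterogeneity. Gradient tracking removes this assumption, both with occasional full server rounds [9] and with sampling inside clusters [10]. The strongest guarantee we know for the latter setting is that of SD-GT [10, Corollary 1]. With $\Xi=(N/M)^2/(1-\rho_{\max}^2)$, it bounds the expected squared gradient norm by

$$\mathcal O\Big(\frac{\sigma\sqrt{L\Delta}}{\sqrt{T\tau N}}+\Big(\frac{\Xi L\Delta\sigma}{T\sqrt\tau}\Big)^{2/3}+\frac{\Xi L\Delta}{T}\Big). \tag{2.1}$$

Thus the leading term $1/\sqrt{T\tau N}$ was already known for non-adaptive methods. All of these results require finite variance.

**Heavy-tailed noise:** Zhang et al. [11] identified the optimal exponent on one machine, and normalized steps are known to attain it [12, 13]. Near-optimal bounds for networks without a server appear in [14]. We take the idea of normalization from this line of work.

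**Variance reduction and relaying:** Our telescoping sum is related to nested variance reduction [15] and multilevel Monte Carlo [16]. The server memory follows SAGA [17] and the clustered version of FedVARP [18]. A dissimilarity term of order $\varepsilon^{-3}$ also arises for client sampling without links [19]. Aggregation along trees is used in [20, 21].

**Lower bounds:** We build on chain constructions with hidden random directions [22, 23], rare informative samples [11, 23], and the graph oracle viewpoint [24]. Peng et al. [25] hide each chain direction weakly across the components of a finite sum, and Wu et al. [26] write it as a normalized sum of orthonormal vectors. We use this device with groups of clients that are far apart in the graph. Tyurin and Richtárik [21] study how informative samples propagate through a network with fixed delays and finite variance.

## 3 Preliminaries on Adaptive Federated Optimization

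The goal is to find a point with small gradient for

$$f(\mathbf x)=\frac1N\sum_{i=1}^Nf_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(\mathbf x,\xi),\qquad \mathbf x\in\mathbb R^d.$$

Cluster $\mathcal V_k$ carries a known undirected graph, and $\bar f_k=\frac1n\sum_{i\in\mathcal V_k}f_i$. We use the communication pattern of Algorithm 2 in [1]. Each round has three parts.

1. The server's message is delivered to all clients. In [1], the sampled clients forward it by an intra-cluster broadcast.
2. There are $\tau$ local steps. In each, every client evaluates one stochastic gradient with a fresh sample, at a point of its choice, and then exchanges messages with its neighbors.
3. The clients in $\mathcal S_t$ report to the server. This set contains $m$ clients from each cluster, drawn uniformly without replacement, independently across clusters and rounds and of all other randomness.

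Given a pseudo-gradient $\boldsymbol\delta_t$, the AMSGrad [5] server update is

$$\begin{aligned}\mathbf m_t&=\beta_1\mathbf m_{t-1}+(1-\beta_1)\boldsymbol\delta_t,&\mathbf v_t&=\beta_2\mathbf v_{t-1}+(1-\beta_2)\boldsymbol\delta_t^2,\\ \widehat{\mathbf v}_t&=\max\{\widehat{\mathbf v}_{t-1},\mathbf v_t\},&\mathbf x_{t+1}&=\mathbf x_t+\eta\,\mathbf m_t/(\sqrt{\widehat{\mathbf v}_t}+\nu),\end{aligned}\tag{3.1}$$

with $\beta_1,\beta_2\in[0,1)$, $\nu>0$ and $\mathbf m_0=\mathbf v_0=\widehat{\mathbf v}_0=0$.

We describe the topology by the sizes of its neighborhoods. Let $B_i(\varrho)$ be the set of clients within $\varrho$ hops of client $i$, and let $b(\varrho)=\min_i|B_i(\varrho)|$. For integers $h\ge1$ define

$$s(h)=h\tau\min\{N,\ hM\,b(h\tau)\},\qquad R=\min\{h:\ hM\,b(h\tau)\ge N\}. \tag{3.2}$$

Informally, $s(h)$ counts the samples that can be drawn and reported within $h$ rounds, and $R$ is the time needed to hear from a typical client. Note that $s(h)/h$ is nondecreasing and that $R\le2N/M$.

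## 4 Proposed Method

MHA-Fed has two integer parameters, $h\ge1$ and $\ell\ge0$. Put $r=2^\ell h$. For each *level* $l=0,\dots,\ell$ let

$$w_l=16\cdot2^lh,\qquad k_l=h\big\lceil2^{\,l-(\ell-l)/2}\big\rceil .$$

The level-$l$ *windows* are the intervals of rounds $\{(k-1)w_l+1,\dots,kw_l\}$, $k\in\mathbb Z$.

**Telescoping.** Clients evaluate all their stochastic gradients at the current server model. If round $t$ lies in the $k$-th level-$l$ window, let $\mathbf y_i^l(t)$ be the mean of the $w_l\tau$ stochastic gradients that client $i$ draws in window $k-3$. Set

$$\mathbf d_i^l(t)=\mathbf y_i^l(t)-\mathbf y_i^{l+1}(t)\quad(l<\ell),\qquad \mathbf d_i^\ell(t)=\mathbf y_i^\ell(t).$$

Then $\sum_l\mathbf d_i^l(t)=\mathbf y_i^0(t)$. The vector $\mathbf d_i^l(t)$ is constant on each level-$l$ window, and client $i$ knows it two full windows in advance. One of these windows is used for local averaging and the other for uploading.

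**Cells.** Lemma D.3 partitions the clusters into *cells of scale $\varrho$*. Each cell has at least $b(\varrho)$ members, and they can all learn the cell mean in $4\varrho$ local steps. Levels $l<\ell$ use scale $h\tau$, and level $\ell$ uses scale $r\tau$. Let $\mathbf c_j^l(t)$ be the mean of $\mathbf d_i^l(t)$ over the level-$l$ cell of client $j$.

**Schedule.** In each of its windows, level $l$ receives $k_l$ *upload rounds*. It also receives $4h$ *link rounds* if $l<\ell$, and $4r$ if $l=\ell$. The total fractions of rounds requested are

$$\sum_l\frac{k_l}{w_l}\le\frac1{16}\sum_l\big(2^{-(\ell-l)/2}+2^{-l}\big)<1,\qquad \sum_{l<\ell}\frac{4h}{w_l}+\frac{4r}{w_\ell}\le\frac34 .$$

The windows are nested. Assigning rounds greedily from level $0$ upward therefore gives each round at most one upload level and at most one link level.

**Memory.** When $r\ge R$, the server may keep one vector for each level-$\ell$ cell. To fill this memory, each client averages $r\tau$ stochastic gradients at $\mathbf x_1$, and the cells compute their means. Sampled clients then upload these means until every cell has reported.

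Let $\tilde{\mathbf c}_j(t)$ be the last initial or level-$\ell$ vector received from the cell of $j$ before the window in which $\mathbf c^\ell(t)$ is uploaded. Without memory, set $\tilde{\mathbf c}_j(t)=0$.

**Estimator.** Let $\mathrm{Avg}_l$ be the average over the $k_lM$ clients, counted with multiplicity, that upload $\mathbf c^l(t)$. The server computes

$$\mathbf g_t=\sum_{l=0}^{\ell}\mathrm{Avg}_l[\mathbf c^l(t)]-\mathrm{Avg}_\ell[\tilde{\mathbf c}(t)]+\frac1N\sum_{j=1}^N\tilde{\mathbf c}_j(t). \tag{4.1}$$

---
**Algorithm 1** MHA-Fed

**Input:** $\mathbf x_1,\eta,\beta_1,\beta_2,\nu,h,\ell$, and whether memory is used.

1. Fill the memory if it is used. Set $\mathbf x_t=\mathbf x_1$ for all $t\le0$.
2. **For** $t=1-3w_\ell,\dots,T$:
   - Broadcast $\mathbf x_t$. Each client draws $\tau$ stochastic gradients at $\mathbf x_t$.
   - In a link round of level $l$ with $t+2w_l\ge1$, perform $\tau$ steps of the computation of $\mathbf c^l(t+2w_l)$.
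   - In an upload round of level $l$ with $t+w_l\ge1$, each $j\in\mathcal S_t$ uploads $\mathbf c_j^l(t+w_l)$.
   - If $t\ge1$, apply (3.1) with $\boldsymbol\delta_t=-\mathbf g_t/\|\mathbf g_t\|$, where $0/0=0$.
3. Draw $\hat t$ uniformly from $\{t\in[T]:\|\mathbf g_t\|\le\frac2T\sum_{t'=1}^T\|\mathbf g_{t'}\|\}$. Return $\hat{\mathbf x}=\mathbf x_{\hat t}$.

---

We call everything before round $1$ the *warm-up*.

## 5 Convergence Analysis

The analysis rests on three assumptions.

**Assumption 5.1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf x_1)-\inf f\le\Delta$.

**Assumption 5.2** (Finite $p$-th Moment). Stochastic gradients are unbiased. For some $p\in(1,2]$ and all $i,\mathbf x$, we have $\|\nabla f_i(\mathbf x,\xi)-\nabla f_i(\mathbf x)\|_{L^p}\le\sigma$.

**Assumption 5.3** (Intra-Cluster Dissimilarity). For some $\zeta\in[0,\infty]$ and all $\mathbf x$, we have $\frac1N\sum_k\sum_{i\in\mathcal V_k}\|\nabla f_i(\mathbf x)-\nabla\bar f_k(\mathbf x)\|^2\le\zeta^2$.

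The assumptions of [1] imply these with $p=2$ and $\zeta=\bar\sigma_L$. The value $\zeta=\infty$ is allowed, and nothing is assumed about differences between clusters.

### 5.1 Convergence Analysis for MHA-Fed: Partial Participation

**Theorem 5.4** (MHA-Fed). Let Assumptions 5.1–5.3 hold, with arbitrary graphs and any $1\le m\le n$. Put $A=h+\sqrt{r/M}$ and $\eta=\nu\sqrt{\Delta/(LAT)}$. Then

$$\|\nabla f(\hat{\mathbf x})\|_{L^p}\le C\left(\sqrt{\frac{L\Delta A}{T}}+\frac{\sigma}{s(h)^{\mu}}+\Phi\right), \tag{5.1}$$

where $C$ depends only on $p,\beta_1,\nu$, and:

- Without memory, $\Phi=\zeta/\sqrt{rM}$, and the warm-up takes $48r$ rounds.
- With memory and $r\ge R$, $\Phi=0$. The warm-up exceeds $53r+k$ rounds with probability at most $Ne^{-k/R}$, for every integer $k\ge0$.

To express this as a round complexity, let $S=(\sigma/\varepsilon)^{p/(p-1)}$ and define

$$H_\varepsilon=\min\{h\ge1:s(h)\ge S\},\qquad R_\varepsilon=\min\Big\{R,\frac{\zeta^2}{M\varepsilon^2}\Big\},$$

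$$\mathcal T_\varepsilon=R_\varepsilon+\Big(H_\varepsilon+\sqrt{R_\varepsilon/M}\Big)\frac{L\Delta}{\varepsilon^2}. \tag{5.2}$$

**Corollary 5.5.** Let $\varepsilon^2\le L\Delta$. With suitable parameters, MHA-Fed achieves $\|\nabla f(\hat{\mathbf x})\|\le\varepsilon$ with probability at least $2/3$. Including the warm-up, it uses $\mathcal O(\mathcal T_\varepsilon)$ rounds if $\zeta^2\le RM\varepsilon^2$, and $\mathcal O(\mathcal T_\varepsilon+R\log N)$ rounds otherwise.

For connected clusters, $b(\varrho)\ge\min\{n,\varrho\}$. Hence

$$s(h)\ge\min\{h\tau N,\ h^3\tau^2M\},\qquad R\le\big\lceil\sqrt{N/(M\tau)}\big\rceil, \tag{5.3}$$

which gives the formula in the abstract. The finite-variance case can be compared directly with earlier rates.

**Corollary 5.6.** Let $p=2$ and let the clusters be connected. With suitable parameters,

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2=\mathcal O\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{T\tau N}}+\frac{L\Delta}T+\frac{\sigma^{1/2}(L\Delta)^{3/4}}{T^{3/4}\tau^{1/2}M^{1/4}}+\min\Big\{\frac{L\Delta}T\Big(\frac N{M^3\tau}\Big)^{1/4},\Big(\frac{\zeta L\Delta}{TM}\Big)^{2/3}\Big\}\right). \tag{5.4}$$

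If $\rho_{\max}\le1/(2\sqrt{n-m})$, the last two terms can be omitted.

**Remark 5.7.** Treat $L,\Delta,\sigma$ as constants. Under the spectral condition of (1.1), the rate is $\mathcal O(1/\sqrt{T\tau N}+1/T)$. This is at least as good as (1.1) throughout $T>\tau M$, and better by a factor $\sqrt{N/M}$ once $T\ge\tau N$. On arbitrary connected clusters, (5.4) is $\mathcal O(1/\sqrt{T\tau N})$ once $T\ge\tau N+N^2/M$. These bounds involve neither the dimension, nor a gradient bound, nor the heterogeneity.

**Remark 5.8.** On rings with $m=1$, the coefficient of $L\Delta/T$ in (2.1) is of order $n^4$. In (5.4) it is at most of order $1+(n/\tau)^{1/4}$. The second noise term also decays as $T^{-3/4}$ rather than $T^{-2/3}$. One difference in the models is that SD-GT sends the server model only to the sampled clients, whereas we use the broadcast of [1].

### 5.2 Matching Lower Bounds

Fix the graphs and $m,\tau,L,\Delta,\sigma,\zeta,p$. Let $T^*_\varepsilon$ be the least number of rounds in which some algorithm returns, at the server, a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$. The guarantee must hold for every instance of Assumptions 5.1–5.3 in every dimension. The algorithm follows the pattern of Section 3, and it may use randomness, arbitrary local updates and messages of any size.

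Let $\Lambda\ge2$. We consider two conditions, each required for all clients $i,j$ and all integers $\varrho\ge1$.

- The network is *$\Lambda$-balanced* if $|B_i(\varrho)|\le\Lambda|B_j(\varrho)|$. Copies of any vertex-transitive graph are balanced.
- It is *$\Lambda$-doubling* if $|B_i(4\varrho)|\le\Lambda|B_j(\varrho)|$. Copies of a ring, a path, a complete graph, or a grid or torus of fixed dimension are doubling, with $\Lambda$ independent of $n$.

**Theorem 5.9** (Lower bound). Let $K\ge2$ and $\varepsilon^2\le L\Delta/7200$. There is $c>0$, depending only on $p$ and $\Lambda$, such that

- $T^*_\varepsilon\ge c\,\mathcal T_\varepsilon$ on every $\Lambda$-doubling network;
- $T^*_\varepsilon\ge c\,\mathcal T_\varepsilon/\log N$ on every $\Lambda$-balanced network.

**Remark 5.10.** We have $R\le\sqrt{2N}\sqrt{R/M}$. On doubling networks, Corollary 5.5 and Theorem 5.9 therefore give

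$$T^*_\varepsilon=\Theta(\mathcal T_\varepsilon)$$

whenever $\zeta^2\le RM\varepsilon^2$ or $L\Delta/\varepsilon^2\ge\sqrt N\log N$. In the remaining range, the only gap is the logarithm on the additive term $R$. The table lists the orders of the two graph quantities.

| Cluster graph | $H_\varepsilon$ | $R$ |
|---|---|---|
| complete | $1+\frac S{N\tau}$ | $1$ |
| $D$-dimensional torus | $1+\frac S{N\tau}+\big(\frac S{M\tau^{D+1}}\big)^{1/(D+2)}$ | $1+\big(\frac N{M\tau^D}\big)^{1/(D+1)}$ |
| ring | $1+\frac S{N\tau}+\big(\frac S{M\tau^2}\big)^{1/3}$ | $1+\big(\frac N{M\tau}\big)^{1/2}$ |
| no links | $1+\frac S{N\tau}+\big(\frac S{M\tau}\big)^{1/2}$ | $N/M$ |

**Remark 5.11.** These results quantify the value of local steps. No term of $\mathcal T_\varepsilon$ increases with $\tau$. On any connected clusters, $\tau\gtrsim S/N+\sqrt{S/M}+N/M^3$ suffices to match, after the warm-up, the $\mathcal O(L\Delta/\varepsilon^2)$ rounds of exact gradient descent. On rings with $\zeta=\infty$, this many local steps are also necessary.

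## 6 Conclusions

We have determined the round complexity of hybrid federated optimization under heavy-tailed noise and any level of dissimilarity, for doubling networks and for the worst connected topology. An AMSGrad server attains it within the per-round budget of HA-Fed. The gain comes from the multiscale estimator and from normalization. We claim no new rate for the unmodified HA-Fed iteration and no benefit from the diagonal preconditioner. Our tuning uses the problem constants, and we report no experiments. The logarithm in the warm-up, and the exact complexity on networks that are not doubling, are not settled here.

## A Preliminaries

Put $\alpha=\eta/\nu$ and $\chi=1+1/\nu$. Since $\|\boldsymbol\delta_t\|\le1$, we have $\|\mathbf m_t\|\le1$, and the entries of $\widehat{\mathbf v}_t$ lie in $[0,1]$. Thus $\mathbf x_{t+1}=\mathbf x_t+P_t\mathbf m_t$ for a diagonal matrix $P_t$, and

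$$(\alpha/\chi)\mathbf I\preceq P_t\preceq\alpha\mathbf I,\qquad\|\mathbf x_{t+1}-\mathbf x_t\|\le\alpha. \tag{A.1}$$

Split every stochastic gradient into the exact gradient, called its *signal*, and the remainder, called its *noise*. The split extends linearly to all vectors in Section 4.

Condition on the whole sequence of sampled sets. The individual noise vectors, ordered by local step and then by client, remain martingale differences with $p$-th moments at most $\sigma^p$. Consider any $k$ of them whose indices depend only on the sampled sets. By Lemma D.1,

$$\|\text{mean of these $k$ noise vectors}\|_{L^p}\le2\sigma k^{-\mu}. \tag{A.2}$$

The filling of the memory ends at a stopping time of the sampled sets. The sets drawn afterwards therefore keep their original law.

## B Proof of Theorem 5.4: MHA-Fed

Fix $t\ge1$ and let $\mathbf e_t=\mathbf g_t-\nabla f(\mathbf x_t)$. Write $\mathbf q_j^l=\mathbf c_j^l(t)$ for $l<\ell$, and $\mathbf q_j^\ell=\mathbf c_j^\ell(t)-\tilde{\mathbf c}_j(t)$. Let

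$$\mathrm{Err}_l[\mathbf q]=\mathrm{Avg}_l[\mathbf q]-\frac1N\sum_j\mathbf q_j.$$

Averaging within cells preserves the mean over all clients. Hence (4.1) and the telescoping identity give

$$\mathbf e_t=\underbrace{\frac1N\sum_i\mathbf y_i^0(t)-\nabla f(\mathbf x_t)}_{I_1}+\underbrace{\sum_{l\le\ell}\mathrm{Err}_l[\mathbf q^{l,\rm noise}]}_{I_2}+\underbrace{\sum_{l<\ell}\mathrm{Err}_l[\mathbf q^{l,\rm sig}]}_{I_3}+\underbrace{\mathrm{Err}_\ell[\mathbf q^{\ell,\rm sig}]}_{I_4}.$$

Both parts of $\mathbf q^l$ are determined before its upload window begins. So Lemma D.2 applies conditionally on the history up to that time. We combine levels by the triangle inequality, which needs no independence between them.

### B.1 Bounding $I_1$

The gradients in $\mathbf y_i^0(t)$ are at most $4w_0=64h$ rounds old. By (A.1) and (A.2),

$$\|I_1\|_{L^p}\le64L\alpha h+2\sigma(h\tau N)^{-\mu}.$$

### B.2 Bounding $I_2$

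Every cell has at least $b(h\tau)$ members. The vector $\mathbf q_j^{l,\rm noise}$ is a mean, or a difference of two means, each of at least $2^lh\tau\,b(h\tau)$ noise vectors. This includes the memory term, whose indices depend only on the sampled sets. By (A.2),

$$\|\mathbf q_j^{l,\rm noise}\|_{L^p}\le4\sigma\big(2^lh\tau\,b(h\tau)\big)^{-\mu}.$$

Lemma D.2 with exponent $p$, together with $k_l\ge h$, gives

$$\|I_2\|_{L^p}\le C\sigma\big(h^2\tau M\,b(h\tau)\big)^{-\mu}\sum_{l\ge0}2^{-l\mu}\le C\sigma s(h)^{-\mu}.$$

### B.3 Bounding $I_3$

For $l<\ell$, all gradients in $\mathbf d_i^l(t)$ are at most $8w_l$ rounds old. Hence $\|\mathbf q_j^{l,\rm sig}\|\le8L\alpha w_l$. The choice of $k_l$ gives $w_l^2/k_l\le256\,r\,2^{-(\ell-l)/2}$. Lemma D.2 with exponent $2$ yields

$$\|I_3\|_{L^2}\le CL\alpha\sum_{l<\ell}\frac{w_l}{\sqrt{k_lM}}\le CL\alpha\sqrt{r/M}.$$

### B.4 Bounding $I_4$

Recall that $k_\ell=r$.

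*Without memory*, $\mathbf q_j^{\ell,\rm sig}$ is an average of exact gradients over a cell and a window. By Jensen's inequality and Assumption 5.3, the mean squared distance of these vectors from their cluster means is at most $\zeta^2$. The first bound of Lemma D.2 gives $\|I_4\|_{L^2}\le\sqrt2\,\zeta/\sqrt{rM}$.

*With memory*, each level-$\ell$ cell has at least $b(R\tau)\ge n/(Rm)$ members. The sample of a given round therefore misses the cell with probability at most

$$\big(1-b(R\tau)/n\big)^m\le e^{-1/R}. \tag{B.1}$$

Let $G_j-1$ be the number of consecutive level-$\ell$ upload windows, immediately before that of $\mathbf c^\ell(t)$, in which the cell of $j$ did not report. Since $r\ge R$, (B.1) gives $\mathbb P(G_j>k)\le e^{-k}$. Thus $\mathbb EG_j^2\le C$.

The signal of $\tilde{\mathbf c}_j(t)$ is that of $\mathbf c_j^\ell(t)$ shifted back by $G_jw_\ell$ rounds. This also holds for the initial entry, because $\mathbf x_{t'}=\mathbf x_1$ for all $t'\le0$. Hence $\|\mathbf q_j^{\ell,\rm sig}\|\le L\alpha w_\ell G_j$, and Lemma D.2 gives $\|I_4\|_{L^2}\le CL\alpha\sqrt{r/M}$.

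### B.5 Combining the bounds

Since $\|\cdot\|_{L^p}\le\|\cdot\|_{L^2}$, for every $t\ge1$ we have

$$\|\mathbf e_t\|_{L^p}\le\mathcal E:=C\big(L\alpha A+\sigma s(h)^{-\mu}+\Phi\big). \tag{B.2}$$

Smoothness and (A.1) give

$$f(\mathbf x_{t+1})-f(\mathbf x_t)\le(1-\beta_1)\sum_{t'=1}^t\beta_1^{t-t'}\langle\nabla f(\mathbf x_t),P_t\boldsymbol\delta_{t'}\rangle+\frac{L\alpha^2}2.$$

We also have $\|\nabla f(\mathbf x_t)-\mathbf g_{t'}\|\le\|\mathbf e_{t'}\|+L\alpha(t-t')$. Therefore

$$\langle\nabla f(\mathbf x_t),P_t\boldsymbol\delta_{t'}\rangle\le-\frac\alpha\chi\|\mathbf g_{t'}\|+\alpha\|\mathbf e_{t'}\|+L\alpha^2(t-t').$$

Sum over $t\le T$. Each index $t'$ receives total weight between $1-\beta_1$ and $1$, and $(1-\beta_1)\sum_kk\beta_1^k=\beta_1/(1-\beta_1)$. On every sample path we obtain

$$\frac{1-\beta_1}{\chi}\cdot\frac1T\sum_{t=1}^T\|\mathbf g_t\|\le\frac\Delta{\alpha T}+\frac{L\alpha}{1-\beta_1}+\frac1T\sum_{t=1}^T\|\mathbf e_t\|. \tag{B.3}$$

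The index $\hat t$ is drawn from at least $T/2$ candidates, so $\mathbb E\|\mathbf e_{\hat t}\|^p\le2\mathcal E^p$. Moreover,

$$\|\nabla f(\hat{\mathbf x})\|\le\frac2T\sum_t\|\mathbf g_t\|+\|\mathbf e_{\hat t}\|.$$

By (B.2) and (B.3), $\|\nabla f(\hat{\mathbf x})\|_{L^p}\le C(\Delta/(\alpha T)+\mathcal E)$. Substituting $\alpha=\sqrt{\Delta/(LAT)}$ proves (5.1).

The loop runs for $3w_\ell=48r$ rounds before round $1$. Filling the memory takes $r$ rounds of sampling, $4r$ rounds of averaging, and the time until every cell has reported. By (B.1) and a union bound, this last time exceeds $k$ with probability at most $Ne^{-k/R}$. $\square$

*Proof of Corollary 5.5.* Let $C'$ be a large integer and take $h=C'H_\varepsilon$, so that $s(h)\ge C'S$. Let $\ell\ge0$ be minimal with $r\ge C'R_\varepsilon$. Use memory exactly when $\zeta^2>RM\varepsilon^2$, and take $T=\lceil C'AL\Delta/\varepsilon^2\rceil$.

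For large $C'$, the right side of (5.1) is at most $\varepsilon/6$. Markov's inequality bounds the failure probability by $1/6$. Aborting a warm-up that exceeds $53r+\lceil R\log(6N)\rceil$ rounds adds at most $1/6$. Finally, $r\le h+2C'R_\varepsilon$, so $A=\mathcal O(H_\varepsilon+\sqrt{R_\varepsilon/M})$ and $T+r=\mathcal O(\mathcal T_\varepsilon)$. $\square$

*Proof of Corollary 5.6.* Take

$$h=\Big\lceil\max\Big\{1,\Big(\frac{\sigma^2T}{L\Delta\tau N}\Big)^{1/2},\Big(\frac{\sigma^2T}{L\Delta\tau^2M}\Big)^{1/4}\Big\}\Big\rceil,\qquad r_*=\Big(\frac{\zeta^2T}{L\Delta\sqrt M}\Big)^{2/3}.$$

Let $\ell\ge0$ be minimal with $r\ge\min\{R,r_*\}$, and use memory exactly when $R\le r_*$. By (5.3), $\sigma^2/s(h)\le L\Delta h/T$. Also $\Phi^2\le(L\Delta/T)\sqrt{\min\{R,r_*\}/M}$. Squaring (5.1) gives (5.4).

Now assume the spectral condition. Row $i$ of $W_k$ is a probability vector supported on $B_i(1)$, with squared norm at most $1/n+\rho_{\max}^2$. By Cauchy–Schwarz, $b(1)\ge(1/n+\rho_{\max}^2)^{-1}$. If $m\le n/2$, this is at least $2n/3$. If $m>n/2$, then $M>N/2$. In both cases $Mb(1)\ge N/2$, so $R\le2$ and $s(h)\ge h\tau N/2$. Omit the third entry in the definition of $h$, take $r=2h$, and use memory. $\square$

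## C Proof of Theorem 5.9: Lower Bound

### C.1 The hard functions

Fix positive integers $J,Q,d_0$ and write $\mathbf x=(\mathbf x^1,\dots,\mathbf x^J)$ with $\mathbf x^j\in(\mathbb R^{d_0})^Q$. Let $\boldsymbol\theta_{j,q}$ be independent random vectors, each uniform on the unit sphere of the $q$-th factor $\mathbb R^{d_0}$. Let $E_j$ be the matrix with the orthonormal columns $\boldsymbol\theta_{j,1},\dots,\boldsymbol\theta_{j,Q}$.

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[4/5,\infty)$. Define

$$\mathbf u=\frac{\mathbf 1}{\sqrt Q},\qquad\phi(\mathbf y)=\frac{\mathbf y}{\sqrt{1+\|\mathbf y\|^2}},\qquad z_j=\langle E_j\mathbf u,\phi(\mathbf x^j)\rangle.$$

Put $\psi_0=1$, $\psi_j=\psi(z_j)$ for $j\ge1$, and $Y_j=\sum_{k=j}^J\psi_k$. For $\mathbf a\in\mathbb R^Q$ let

$$F(\mathbf x;\mathbf a)=\frac{\|\mathbf x\|^2}{64}-\sum_{j=1}^J\psi_{j-1}\Big[1+z_j+e^{-Y_j}\big\langle E_j(\mathbf a-\mathbf u),\phi(\mathbf x^j)\big\rangle\Big]. \tag{C.1}$$

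Lemma D.4 gives the analytic properties of $F$.

Let $F^{[j]}$ be obtained from (C.1) by replacing $\psi_k$ with $0$ for all $k\ge j$, including inside the sums $Y_1,\dots,Y_J$. Its $j$-th summand is $\psi_{j-1}[1+\langle E_j\mathbf a,\phi(\mathbf x^j)\rangle]$, and all later summands vanish. This gives two facts.

- **(T1)** $F^{[j]}(\cdot;\mathbf a)$ depends on the hidden vectors only through $E_1,\dots,E_{j-1}$ and $E_j\mathbf a$.
- **(T2)** If $z_k<3/4$ at $\mathbf x$ for all $k\ge j$, then $F(\cdot;\mathbf a)=F^{[j]}(\cdot;\mathbf a)$ near $\mathbf x$.

### C.2 Reduction to a counting problem

Give each client a finitely valued random vector $\mathbf a_i\in\mathbb R^Q$ with mean $\bar{\mathbf a}_i$, such that $\frac1N\sum_i\bar{\mathbf a}_i=\mathbf u$. Put $\kappa=\max_i\|\bar{\mathbf a}_i\|\ge1$. Every oracle call $o$ of client $i$ draws an independent copy $\mathbf a(o)$ of $\mathbf a_i$.

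We treat the output of a $T$-round algorithm as the first query of one client in round $T+1$. Write $o'\prec o$ if the communication pattern allows the answer to $o'$ to reach the client making $o$ before that call. This relation is transitive and depends only on the graphs and the sampled sets.

Suppose $o'\prec o$ and $o'$ lies in the last $k$ rounds, counting the round of $o$. Its answer travels to the caller either along links alone, or first along links to a client sampled in one of the previous $k-1$ rounds. Since $1+(k-1)M\le kM$, we obtain:

- **(T3)** The predecessors of $o$ in the last $k$ rounds are made by clients in a union of at most $kM$ balls of radius $k\tau$.

Define the *depth* of a call $o$ recursively. Let $j$ be the largest depth among its predecessors, or $1$ if there are none. If the supports of $\mathbf a(o')$, over the predecessors $o'$ of depth $j$, cover more than $Q/2$ indices, then $o$ has depth $j+1$. Otherwise it has depth $j$. Depths do not depend on the hidden vectors or on the algorithm.

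**Lemma C.1.** There are absolute constants $C_0,C_1$ with the following property. Let $\varepsilon^2\le L\Delta/7200$, and suppose

$$C_0\varepsilon\|\mathbf a_i-\bar{\mathbf a}_i\|_{L^p}\le\sigma,\qquad C_0\varepsilon\|\bar{\mathbf a}_i-\bar{\mathbf a}_{i'}\|\le\zeta \tag{C.2}$$

for all $i$ and all $i'$ in the cluster of $i$. Put $J=\max\{1,\lfloor L\Delta/(C_1\kappa\varepsilon^2)\rfloor\}$. If the output has depth greater than $J$ with probability at most $1/4$, then $T^*_\varepsilon>T$.

*Proof.* Start at the origin, and let the sample functions be $40\varepsilon\lambda F(\mathbf x/\lambda;\mathbf a_i)$. Since $F$ is affine in $\mathbf a$, we get $f(\mathbf x)=40\varepsilon\lambda F(\mathbf x/\lambda;\mathbf u)$.

Suppose first that $L\Delta\ge C_1\kappa\varepsilon^2$. Take $\lambda=C_1\kappa\varepsilon/(80L)$. For large $C_1$, Lemma D.4(i) makes each $f_i$ $L$-smooth. By part (ii), the initial gap is at most $80\varepsilon\lambda J\le\Delta$. For large $C_0$, part (i) and (C.2) give Assumptions 5.2 and 5.3.

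Otherwise $J=1$, and we replace (C.1) by

$$F=F^{[1]}=\tfrac12\|\mathbf x\|^2-3\langle E_1\mathbf a,\mathbf x\rangle,\qquad\lambda=40\varepsilon/L.$$

The gap is $7200\varepsilon^2/L\le\Delta$, and the other assumptions, (T1) and (T2) are immediate. The map $\phi$ is $1$-Lipschitz, so $\|\nabla F(\mathbf x;\mathbf u)\|=\|\mathbf x-3E_1\mathbf u\|\ge3/\sqrt{10}-z_1$. Thus Lemma D.4(iii) holds here as well.

Condition on the sampled sets, all vectors $\mathbf a(o)$, and the algorithm's random seed. Suppose the output has depth at most $J$. Only the output and its predecessors matter, and we measure their query points in units of $\lambda$. Consider the *ideal run*, in which a call of depth $j$ is answered using $F^{[j]}$ in place of $F$.

By (T1) and the definition of depth, a query of depth $j$ in the ideal run is a function of $E_1,\dots,E_{j-1}$ and a fixed set of at most $Q/2$ columns of $E_j$. These columns contribute at most $1/\sqrt2$ to $z_j$. All other columns of $E_j,\dots,E_J$ are independent of the query. Hence the rest of $z_j$, and each $z_k$ with $k>j$, has second moment at most $1/d_0$.

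Each of these quantities exceeds $1/25$ with probability at most $625/d_0$. Choose $d_0\ge2500J(N\tau T+1)$. With probability at least $3/4$, every such query, of any depth $j$, then satisfies

$$z_k\le1/\sqrt2+1/25<3/4\qquad\text{for all }k\ge j.$$

On this event, (T2) and induction over the calls show that the real run equals the ideal run. The output then has $z_J<3/4$, so $\|\nabla f\|>\varepsilon$ by Lemma D.4(iii).

Averaged over the hidden vectors, the success probability is at most $1/4+1/4$. For some fixed choice of these vectors it is therefore below $2/3$. $\square$

Note that $J\ge c(1+L\Delta/(\kappa\varepsilon^2))$.

**Lemma C.2.** Assume the setting of Lemma C.1, including (C.2). Cut the rounds into phases of length $h$. Suppose that for every call, the vectors $\mathbf a(o')$ of its predecessors in the same phase have supports covering at most $Q/2$ indices. Then $T^*_\varepsilon\ge hJ$.

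*Proof.* We show by induction over calls that a call in phase $k$ has depth at most $k$. Its predecessors have depth at most $k$. Those of depth exactly $k$ lie in phase $k$, so their supports are too small to raise the depth to $k+1$. Apply Lemma C.1 with $T=hJ-1$. $\square$

Below, $\Gamma$ is a sufficiently large constant depending on $p,\Lambda$ in the doubling case. In the balanced case it is such a constant times $\log N$. Doubling networks are also balanced.

### C.3 The cost of crossing clusters

Split the clusters into two sets, with client sets $U_1,U_2$ of size at least $N/3$ each. Take $Q=2$, and for $i\in U_q$ let $\mathbf a_i$ be $N/(\sqrt2|U_q|)$ times the $q$-th coordinate vector.

Then $\kappa\le3$, and both left sides in (C.2) vanish. Within one round, all predecessors of a call belong to its own cluster. Lemma C.2 with $h=1$ gives

$$T^*_\varepsilon\ge c\,(1+L\Delta/\varepsilon^2). \tag{C.3}$$

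### C.4 The cost of noise

Put $H'=H_\varepsilon-1$. We may assume $H'\ge\Gamma$, since otherwise (C.4) below follows from (C.3). By minimality of $H_\varepsilon$, we have $s(H')<S$. Set

$$h=\lfloor H'/\Gamma\rfloor,\qquad\pi=(2C_0)^{1/\mu}/s(H').$$

Since $s(H')\ge\Gamma$, we have $\pi\le1$.

Take $Q=1$. Let $\mathbf a_i=1/\pi$ with probability $\pi$, and $\mathbf a_i=0$ otherwise. Then $\kappa=1$ and all clients have the same mean. Moreover,

$$C_0\varepsilon\|\mathbf a_i-1\|_{L^p}\le2C_0\varepsilon\pi^{-\mu}=\varepsilon s(H')^\mu<\sigma,$$

so (C.2) holds.

Call $o$ *informative* if $\mathbf a(o)\ne0$. A call of depth greater than $j$ has an informative predecessor of depth $j$. To see this, take a minimal call of depth greater than $j$ among it and its predecessors. Hence an output of depth greater than $J$ is preceded by a chain $o_1\prec\dots\prec o_J$ of informative calls. We count such chains backward from the output, with the sampled sets fixed.

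Let $\bar b(\varrho)=\max_i|B_i(\varrho)|$. By (T3), the number of predecessors of a call in the last $jh$ rounds is at most

$$jh\tau\min\{N,jhM\bar b(jh\tau)\}\le\frac j\Gamma\,s(H')\,\omega_j,\qquad\omega_j:=\frac{\min\{N,jhM\bar b(jh\tau)\}}{\min\{N,H'Mb(H'\tau)\}}.$$

On a doubling network, $\omega_j\le\Lambda j^{1+\log_4\Lambda}$. On a balanced network, $\omega_j\le\Lambda$ for $j\le\Gamma$, and $\omega_j\le N$ for all $j$. In either case, $\sum_{j\ge1}je^{1-j}\omega_j$ is bounded by a constant depending only on $\Lambda$. In the balanced case this uses $\Gamma\ge2\log N$.

Write $t(o)$ for the round of $o$. Grouping predecessors by their age gives, for every $o$,

$$\sum_{o'\prec o}\pi e^{-(t(o)-t(o'))/h}\le\frac{(2C_0)^{1/\mu}}\Gamma\sum_{j\ge1}je^{1-j}\omega_j\le e^{-3}.$$

The time gaps along a chain to the output add up to at most $T$, and the chain is informative with probability $\pi^J$. Applying the last inequality $J$ times bounds the expected number of informative chains by $e^{T/h}e^{-3J}$. For $T=hJ$ this is at most $e^{-2}<1/4$. Lemma C.1 gives

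$$T^*_\varepsilon\ge\frac c\Gamma\,H_\varepsilon\frac{L\Delta}{\varepsilon^2}. \tag{C.4}$$

### C.5 The cost of dissimilarity

We may assume $R_\varepsilon\ge\Gamma$, since otherwise (C.6) below follows from (C.3). Put

$$h=\lfloor R_\varepsilon/\Gamma\rfloor,\qquad\gamma=\frac N{8\Lambda hM}.$$

Then $R-1\ge\Gamma h/2$. By minimality of $R$, every ball of radius at most $(R-1)\tau$ has size at most

$$\Lambda b((R-1)\tau)<\frac{\Lambda N}{(R-1)M}\le\gamma. \tag{C.5}$$

We construct *patches*: sets of at most $\gamma$ clients, at pairwise distance greater than $2h\tau$, that together contain at least $N/\Lambda$ clients.

*Doubling case.* Take a maximal set of centers at pairwise distance greater than $4h\tau$. The balls of radius $4h\tau$ around them cover all clients. By the doubling condition and (C.5), the balls of radius $h\tau$ are the required patches.

*Balanced case.* We use ball growing [27]. Pick a remaining client $i$, and let $n_k$ count the remaining clients in $B_i(2kh\tau)$. Some $k<\lceil\log_2N\rceil$ satisfies $n_{k+1}\le2n_k$. Make the remaining clients in $B_i(2kh\tau)$ a patch, remove all of $B_i(2(k+1)h\tau)$ from the remaining set, and repeat. The patches are separated as required and contain at least $N/2$ clients. Their radii are at most $(R-1)\tau$ by the choice of $\Gamma$, so (C.5) applies.

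Merge patches greedily into $Q=2hM$ disjoint groups $U_1,\dots,U_Q$, each of size in $[\gamma,2\gamma)$. There are enough patches because $2\gamma Q=N/(2\Lambda)$. For $i\in U_q$, let $\mathbf a_i$ be $N/(|U_q|\sqrt Q)$ times the $q$-th coordinate vector. For all other clients let $\mathbf a_i=0$.

These vectors average to $\mathbf u$, and $\kappa\le4\Lambda\sqrt{2hM}$. There is no noise. Since $hM\le\zeta^2/(\Gamma\varepsilon^2)$, we have $2C_0\varepsilon\kappa\le\zeta$ for large $\Gamma$. Thus (C.2) holds.

A ball of radius $h\tau$ meets at most one patch. By (T3), the predecessors of a call within a phase of $h$ rounds therefore meet at most $hM=Q/2$ groups. Lemma C.2 gives

$$T^*_\varepsilon\ge ch\Big(1+\frac{L\Delta}{\sqrt{hM}\,\varepsilon^2}\Big)\ge\frac c\Gamma\Big(R_\varepsilon+\sqrt{R_\varepsilon/M}\,\frac{L\Delta}{\varepsilon^2}\Big). \tag{C.6}$$

Averaging (C.4) and (C.6) yields $T^*_\varepsilon\ge c\,\mathcal T_\varepsilon/\Gamma$. This proves both parts of the theorem. $\square$

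## D Supporting Lemmas

### D.1 Lemmas for noise and client sampling

**Lemma D.1.** If $Z_1,\dots,Z_k$ are martingale differences in $\mathbb R^d$ and $1<p'\le2$, then

$$\mathbb E\Big\|\sum_iZ_i\Big\|^{p'}\le2\sum_i\mathbb E\|Z_i\|^{p'}.$$

*Proof.* For $d=1$ this is the von Bahr–Esseen inequality [28]. Apply it to $\langle\mathbf w,Z_i\rangle$ and average over an independent standard Gaussian vector $\mathbf w$. The claim follows because $\mathbb E|\langle\mathbf w,\mathbf y\rangle|^{p'}$ is a fixed multiple of $\|\mathbf y\|^{p'}$. $\square$

**Lemma D.2.** Fix vectors $\mathbf q_1,\dots,\mathbf q_N$, and let $\bar{\mathbf q}_{(j)}$ be their mean over the cluster of $j$. Let $\hat{\mathbf q}$ be their average over the $kM$ clients sampled in $k$ given rounds. For $1<p'\le2$,

$$\mathbb E\Big\|\hat{\mathbf q}-\frac1N\sum_j\mathbf q_j\Big\|^{p'}\le\frac{2}{(kM)^{p'-1}}\cdot\frac1N\sum_j\|\mathbf q_j-\bar{\mathbf q}_{(j)}\|^{p'}\le\frac{8}{(kM)^{p'-1}}\cdot\frac1N\sum_j\|\mathbf q_j\|^{p'}.$$

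*Proof.* For the first inequality, Gaussian projection reduces the claim to scalars. Every cluster contributes equally many samples, so the error is the sample mean of $\mathbf q_j-\bar{\mathbf q}_{(j)}$.

Hoeffding [29, Theorem 4] showed that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Apply this to one round and one cluster at a time, conditionally on the others. The $kM$ summands become independent and centered, and Lemma D.1 applies.

The second inequality follows from $\|\mathbf y-\mathbf y'\|^{p'}\le2(\|\mathbf y\|^{p'}+\|\mathbf y'\|^{p'})$ and Jensen's inequality. $\square$

### D.2 Lemma for intra-cluster averaging

**Lemma D.3.** For every integer $\varrho\ge1$, the clusters can be partitioned into cells of size at least $b(\varrho)$. All cells can simultaneously compute and distribute their means in $4\varrho$ local steps, using at most one vector per link per step.

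*Proof.* Choose a maximal set of centers at pairwise distance greater than $2\varrho$. Assign each client to its nearest center, breaking ties by a fixed order of the centers. Each cell contains the ball of radius $\varrho$ around its center and lies within the ball of radius $2\varrho$.

A shortest path from a client to its center stays in the cell. So the cell has a spanning tree of depth at most $2\varrho$. Send partial sums up this tree and the mean back down. $\square$

### D.3 Lemma for the hard functions

**Lemma D.4.** The function (C.1) has the following properties, with an absolute constant $C$.

(i) The Hessian of $F(\cdot;\mathbf u)$ has operator norm at most $C$. The gradient and Hessian of $F(\cdot;\mathbf a)-F(\cdot;\mathbf a')$ have norms at most $C\|\mathbf a-\mathbf a'\|$.

(ii) $F(0;\mathbf u)-\inf F(\cdot;\mathbf u)\le2J$.

(iii) If $z_J<4/5$, then $\|\nabla F(\mathbf x;\mathbf u)\|>1/40$.

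*Proof.* (i) Use dots for derivatives along a unit direction whose blocks have norms $n_1,\dots,n_J$, and put $n_0=0$. For a unit vector $\mathbf w\in\mathbb R^Q$ let $c_j=\langle E_j\mathbf w,\phi(\mathbf x^j)\rangle$. The first two derivatives of $\phi$ are bounded independently of the dimension, so

$$|c_j|\le1,\qquad|\dot c_j|\le n_j,\qquad|\ddot c_j|\le Cn_j^2.$$

The same bounds hold for $z_j$. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\le C\psi$. Hence $|\dot\psi_j|\le C\sqrt{\psi_j}\,n_j$ and $|\ddot\psi_j|\le Cn_j^2$.

The second derivative of $\psi_{j-1}(1+z_j)$ is therefore at most $C(n_{j-1}^2+n_j^2)$ in absolute value. Summing over $j$ proves the first claim.

For the second claim, by linearity it suffices to bound two derivatives of $\sum_je^{-Y_j}\psi_{j-1}c_j$. Cauchy–Schwarz gives $|\dot Y_j|\le C\sqrt{Y_j}$, and also $|\ddot Y_j|\le C$. Thus $e^{-Y_j}$ and its first two derivatives are bounded by $Ce^{-Y_j/2}$. The product $\psi_{j-1}c_j$ and its first two derivatives are bounded by $C(\psi_{j-1}+n_{j-1}^2+n_j^2)$.

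Finally, $\sum_jn_j^2=1$, and $\psi_{j-1}=Y_{j-1}-Y_j\le1$ implies

$$\sum_j\psi_{j-1}e^{-Y_j/2}\le e^{1/2}\sum_j\int_{Y_j}^{Y_{j-1}}e^{-y/2}\,dy\le2e^{1/2}.$$

The product rule completes the proof of (i).

(ii) We have $F(0;\mathbf u)=-1$ and $F(\cdot;\mathbf u)\ge-2J$.

(iii) Let $j$ be the first index with $z_j<4/5$, so that $\psi_{j-1}=1$. Put $\mathbf y=\mathbf x^j$ and $\varsigma=\sqrt{1+\|\mathbf y\|^2}$. The $j$-th block of the gradient is

$$\mathbf g=\frac{\mathbf y}{32}-\vartheta\,D\phi(\mathbf y)E_j\mathbf u.$$

Here $\vartheta=1+\psi'(z_j)(1+z_{j+1})\ge1$ if $j<J$, and $\vartheta=1$ if $j=J$. The Jacobian $D\phi(\mathbf y)$ has eigenvalue $\varsigma^{-3}$ along $\mathbf y$ and $\varsigma^{-1}$ on the orthogonal complement.

If $\|\mathbf y\|\le2$, then $\|\mathbf g\|\ge5^{-3/2}-1/16>1/40$.

If $\|\mathbf y\|>2$, let $\omega\in[0,\pi]$ be the angle between $\mathbf y$ and $E_j\mathbf u$. Since $\|\phi(\mathbf y)\|>2/\sqrt5$ and $z_j<4/5$, we have $\cos\omega<2/\sqrt5$. Hence $\cos\omega\le2\sin\omega$. The component of $\mathbf g$ along $\mathbf y$, and the norm of its orthogonal part, are

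$$g_\parallel=\|\mathbf y\|/32-\vartheta\varsigma^{-3}\cos\omega,\qquad g_\perp=\vartheta\varsigma^{-1}\sin\omega.$$

Therefore $\sqrt5\,\|\mathbf g\|\ge g_\parallel+2g_\perp\ge\|\mathbf y\|/32>1/16$, which gives $\|\mathbf g\|>1/40$. $\square$
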